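\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\eofex}{\hfill$\blacksquare$}
\newcommand*{\PL}{\mathrm{PL}}
\newcommand*{\size}{\mathrm{size}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cC}{\mathcal{C}}
\newcommand*{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Can an irrelevant feature make the difference?\\ Minimal Contrastive Explanations of Random Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Geibinger et al.\ explain why two groups of instances are classified differently by a smallest triple of formulas: two contrasts and a shared context. We ask whether, in propositional logic, the contrasts can name a feature $z$ that distinguishes the groups but on which neither classifier depends. With CNF outputs they cannot. Once disjunctions of CNF-formulas are allowed, they almost always do. For random classifiers and random groups of constant density, with high probability, flipping $z$ falsifies each contrast on almost every member of its group. If the classifiers are complementary and the two sampling rates sum to at least one, the contrasts agree with $z$ and $\neg z$ almost everywhere. We prove this by determining the asymptotic size of optimal explanations. The same method shows that the global contrastive explanation of two random classifiers has a negligible context, even when the classifiers are strongly correlated.
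\end{abstract}

\section{Introduction}

An explanation of a decision should not blame a feature that the classifier ignores. If a credit model never reads an applicant's gender, then gender should not be reported as the reason why some applicants were accepted and others rejected. Sufficient reasons and CXps \cite{ignatiev} meet this requirement automatically, because they are minimal and an ignored feature can always be deleted from them. In this work we ask whether minimality gives the same protection when two explanations are minimized together.

The question comes from the framework of Geibinger, Jaakkola, Kuusisto, Liu and Vilander \cite{source}. Given descriptions $S,S'$ of two instances or groups and two classifiers $\varphi,\psi$, their contrastive explanation problem asks for formulas $\theta,\theta',\chi$ of minimal total size such that
\begin{equation}\label{eq:solution}
S \vDash \theta\land\chi \vDash \varphi\land\neg\psi
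\qquad\text{and}\qquad
S' \vDash \theta'\land\chi \vDash \neg\varphi\land\psi .
\end{equation}
The contrasts $\theta$ and $\theta'$ are the answer to the user's question. The context $\chi$ holds what the two cases share, and it is paid for only once.

Suppose that the two groups happen to differ on a feature $z$ that occurs in neither classifier. We call $z$ a \emph{marker}. If either group is explained on its own by a smallest formula, the marker never appears. We first show that it does not appear in the contrastive explanation either, provided that the outputs are restricted to CNF or that each group is a single instance (Theorem~\ref{thm:never}). In particular, the CNF setting in which Geibinger et al.\ carry out their analysis and implementation is safe. With unrestricted outputs, however, there is a classifier on three features for which the only optimal contrasts are $z$ and $\neg z$ (Theorem~\ref{thm:parity}).

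Our main result is that this behavior is typical. We consider classifiers on $n$ features whose values are drawn independently for each assignment, and groups sampled from the two classes at constant rates. The outputs may come from any class of formulas that contains all disjunctions of CNF-formulas. The following statements hold with probability tending to one.
\begin{itemize}
\item The optimal size is $(R+o(1))2^n/\log n$ for an explicit constant $R$, and leaving the marker out of either contrast increases the size by a constant factor. In every optimal explanation, flipping the marker falsifies each contrast on almost all members of its group (Theorem~\ref{thm:main}).
\item If $\psi\equiv\neg\varphi$ and the sampling rates sum to at least one, then the contrasts say almost nothing else: they agree with $z$ and $\neg z$ on almost all assignments (Theorem~\ref{thm:only}).
\item In the global problem, which compares the two entire classes and has no marker, the optimal size is asymptotically that of two separate explanations. The context has negligible size and is true on almost all assignments (Theorem~\ref{thm:global}).
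\end{itemize}

These results have a common cause. The classes $\varphi\land\neg\psi$ and $\neg\varphi\land\psi$ are disjoint, so each carries information about the other. We prove that, without a marker, a shared conjunct cannot turn this information into a saving. With a marker it can: the context stores both classes at once, and the contrasts only have to select one of them.

We also examine two natural repairs. Removing ignored features from the vocabulary is not enough, since the effect persists when $z$ is slightly relevant (Corollary~\ref{cor:robust}). Charging more for the context helps only when the price is so high that sharing is never rewarded (Theorem~\ref{thm:weights}).

\paragraph{Related Work}
The problems studied here were introduced in \cite{source}, building on the explanation of single decisions by short formulas \cite{jaakkola-etal}. Later work has considered contrastive explanations in description logics \cite{koopmann} and the complexity of formula minimization \cite{jaakkola}. We know of no earlier study of ignored features, or of the typical size of explanations, in this framework.

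The treatment of irrelevant features is a standard test for attribution methods. Shapley values based on conditional expectations can credit a feature that the model ignores \cite{sundararajan}. Huang and Marques-Silva \cite{huang} show that Shapley values can favor features that occur in no sufficient reason. Our effect has a different source. The entailments in \eqref{eq:solution} hold on all assignments, and the marker enters only through the minimization of size.

The asymptotics of formula size are classical. Almost all Boolean functions have formula size $(1+o(1))2^n/\log n$, and depth three suffices \cite{lupanov61}. Lupanov's principle of local coding \cite{lupanov65} and the work of Sholomov \cite{sholomov} and Pippenger \cite{pippenger} relate the complexity of special, biased and partial functions to their information content. Our upper bounds use these methods, together with a partition of the cube of the kind found in Lozhkin's lectures \cite{lozhkin}.

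The new ingredient is the lower bound. In the results just cited, the constant is the one given by counting the possible inputs. For the global problem we show that this count is \emph{not} tight, and we find the correct constant. The problem resembles the Gray--Wyner network \cite{graywyner}, which has one common and two private messages and whose optimal total rate is the joint entropy. Here the decoder must be a conjunction, and the rate rises to the sum of the two entropies. Our proof combines the method of types \cite{csiszar} with an auxiliary variable, as in Ozarow's converse for multiple descriptions \cite{ozarow}.

\section{Preliminaries}

For a finite set $\tau$ of proposition symbols, $\PL[\tau]$ consists of the formulas built from $\tau$, $\bot$ and $\top$ with $\neg$, $\land$ and $\lor$. The \textbf{size} of a formula is its number of occurrences of proposition symbols. We use $\leftrightarrow$ only to describe Boolean functions. We identify a finite set of formulas with its conjunction and, when convenient, a formula with its Boolean function or its set of models. A \textbf{depth-three formula} is a disjunction of CNF-formulas. Literals and constants count as such formulas.

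A \textbf{solution} for an input $(S,S',\varphi,\psi)$ is a triple $(\theta,\theta',\chi)$ of formulas over the vocabulary of the input that satisfies \eqref{eq:solution}. Its size is
\[
\size(\theta,\theta',\chi)=\size(\theta)+\size(\theta')+\size(\chi).
\]
Following \cite[Definition 3.1]{source}, an \textbf{output} is a solution of minimal size which, subject to this, maximizes $\size(\chi)$. If all three formulas are required to come from a class $\cF$, we speak of an \textbf{$\cF$-output}. The \textbf{global problem} for $(\varphi,\psi)$ is the case $S=\varphi\land\neg\psi$, $S'=\neg\varphi\land\psi$.

Two assignments are \textbf{neighbors} if they differ on exactly one symbol. We use the following special case of Khrapchenko's bound.

\begin{fact}[\cite{khrapchenko}]\label{fact:khr}
Let $\xi$ be true on a nonempty set $P$ of assignments and false on a set $Q$. If every element of $Q$ has $k$ neighbors in $P$, then $\size(\xi)\ge k^2|Q|/|P|$.
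\end{fact}

Logarithms are to base two. We write $H$ for entropy, $I$ for mutual information, and $h(s)=H(s,1-s)$; see \cite{csiszar} for their basic properties. Events are identified with their indicators. The mutual information of two \emph{disjoint} events with probabilities $s$ and $t$ is
\[
d(s,t)=h(s)+h(t)-H(s,t,1-s-t).
\]
We have $d(s,0)=0$ and $\partial d/\partial t=\log\frac{1-t}{1-s-t}\ge\log\frac1{1-s}\ge s$. Hence, for $0\le t\le t'\le 1-s$,
\begin{equation}\label{eq:d}
d(s,t')\ge d(s,t)+s(t'-t)
\qquad\text{and}\qquad
d(s,t)\ge st .
\end{equation}

\section{Contrastive Explanation with a Marker}

In this section we formalize our question. We then identify two settings in which the marker is harmless and give an explicit family of inputs on which it is the entire contrast.

\begin{definition}
Let $\gamma,\gamma',\varphi,\psi\in\PL[\tau]$ satisfy $\gamma\vDash\varphi\land\neg\psi$ and $\gamma'\vDash\neg\varphi\land\psi$, and let $z\notin\tau$. The corresponding \textbf{marked input}, over the vocabulary $\tau\cup\{z\}$, is
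\[
(S,S',\varphi,\psi)=(\gamma\land z,\ \gamma'\land\neg z,\ \varphi,\ \psi).
\]
\end{definition}

For a formula $\xi$, let $\xi_1$ and $\xi_0$ be the results of replacing $z$ by $\top$ and by $\bot$. Given a solution for a marked input, we always write
\[
\alpha=\theta_1\land\chi_1,\qquad \beta=\theta'_0\land\chi_0 .
\]
Substituting for $z$ in \eqref{eq:solution} gives
\begin{equation}\label{eq:ab}
\gamma\vDash\alpha\vDash\varphi\land\neg\psi,
\qquad
\gamma'\vDash\beta\vDash\neg\varphi\land\psi .
\end{equation}
Since $\gamma\vDash\chi_1\land\varphi$ and $\theta'_1\land\chi_1\vDash\neg\varphi$, and symmetrically for $\gamma'$, we also have
\begin{equation}\label{eq:disjoint}
\gamma\vDash\neg\theta'_1,\qquad \gamma'\vDash\neg\theta_0 .
\end{equation}

By \eqref{eq:ab}, the triple $(\alpha,\beta,\top)$ is a solution without $z$. It may be larger than the original solution, because it contains two copies of the context. In the following two cases the copying can be avoided. The second uses the passage to conjunctions of literals from \cite{jaakkola-etal} and \cite[Theorem 4.5]{source}.

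\begin{theorem}\label{thm:never}
Consider a marked input. \textbf{(1)} No $\mathrm{CNF}$-output mentions $z$. \textbf{(2)} If $\gamma$ and $\gamma'$ have exactly one model each, then no output mentions $z$.
\end{theorem}
\begin{proof}
For claim 1, take a solution in CNF that mentions $z$. Let $\chi^*$ consist of the clauses of $\chi$ without $z$, and let $\lambda$ consist of the other clauses. Put $\theta^*=\theta_1\land\lambda_1$ and $\theta'^*=\theta'_0\land\lambda_0$, and simplify the constants away. Then $\theta^*\land\chi^*\equiv\alpha$ and $\theta'^*\land\chi^*\equiv\beta$, so we have a solution in CNF. Each clause of $\lambda$ is made true by at least one value of $z$, so it survives in at most one of $\theta^*$ and $\theta'^*$. All occurrences of $z$ have disappeared, and the new solution is therefore strictly smaller.

For claim 2, let $s$ and $s'$ be the unique models of $S$ and $S'$. Take a solution that mentions $z$ and put it in negation normal form, which preserves its size. If a formula in this form is true under an assignment, then it is entailed by the conjunction of its literals that are true under that assignment. Let $\chi^*$ be the conjunction of the literals of $\chi$ true under both $s$ and $s'$. Let $\theta^*$ be the conjunction of the literals of $\theta$ true under $s$ and the literals of $\chi$ true under $s$ but not $s'$. Define $\theta'^*$ symmetrically. This gives a solution in CNF that uses each original occurrence at most once. Either an occurrence of $z$ has been lost, or we can remove $z$ as in claim 1. In both cases the original solution was not minimal.
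\end{proof}

\begin{example}
Let $\varphi$ accept an applicant if an odd number of $p,q,r$ are true, let $\psi=\neg\varphi$, and let $z$ mean that the applicant is a man. We compare the accepted men, $S=\varphi\land z$, with the rejected women, $S'=\neg\varphi\land\neg z$. By the next theorem, every output has
\[
\theta\equiv z,\qquad \theta'\equiv\neg z,\qquad \chi\equiv(\varphi\leftrightarrow z).
\]
Gender is reported as the difference between the groups, and everything the classifier reads is reported as something they have in common. \eofex
\end{example}

\begin{theorem}\label{thm:parity}
Let $n=2^k-1$ with $k\ge2$, and let $\varphi$ define the parity of $n$ symbols. Every output for $(\varphi\land z,\ \neg\varphi\land\neg z,\ \varphi,\ \neg\varphi)$ has $\theta\equiv z$, $\theta'\equiv\neg z$ and $\chi\equiv(\varphi\leftrightarrow z)$.
\end{theorem}
\begin{proof}
The parity of $2^k$ symbols and its negation have formulas of size $4^k$, obtained by repeated halving. So there is a solution $(z,\neg z,\chi)$ with $\size(\chi)=(n+1)^2$.

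Now take any solution. Let $b$ and $b'$ be the fractions of $\tau$-assignments that falsify $\theta_1$ and $\theta'_0$. As $\varphi\vDash\theta_1$ and $\neg\varphi\vDash\theta'_0$, Fact~\ref{fact:khr} gives $\size(\theta_1)\ge2n^2b$ and $\size(\theta'_0)\ge 2n^2b'$. The context is true on the $2^n$ models of $\varphi\leftrightarrow z$. On the other $2^n$ assignments it can be true only where $z\land\neg\theta_1$ or $\neg z\land\neg\theta'_0$ holds. Hence Fact~\ref{fact:khr} gives $\size(\chi)\ge(n+1)^2(1-b-b')$. Let $c$ and $c'$ count the occurrences of $z$ in $\theta$ and $\theta'$, and let $g=2n^2-(n+1)^2\ge2$. Adding up,
\[
\size(\theta,\theta',\chi)\ge(n+1)^2+(c+gb)+(c'+gb').
\]
If $c=0$, then $\theta_1=\theta_0$, and \eqref{eq:disjoint} gives $b=1/2$. Thus $c+gb\ge1$ in every case, and likewise $c'+gb'\ge1$. The minimal size is therefore $(n+1)^2+2$.

An output maximizes $\size(\chi)$, so it has $\size(\theta)+\size(\theta')\le2$. Neither contrast is constant, so each is equivalent to a literal. The only literal entailed by $S$ is $z$, and the only one entailed by $S'$ is $\neg z$. Finally, \eqref{eq:ab} gives $\chi_1\equiv\varphi$ and $\chi_0\equiv\neg\varphi$.
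\end{proof}

\section{The Case of Random Classifiers}

We now show that the effect is not special to parity. After describing the random model, we prove upper and lower bounds on the size of solutions. We then deduce the structure of the outputs from the fact that the bounds match.

\subsection{The Model}

Fix $a,b>0$ with $a+b\le1$, and \textbf{sampling rates} $\rho,\rho'\in(0,1]$. Let $|\tau|=n$, and put
\[
N=2^n,\qquad \Lambda=2^n/\log n .
\]
Independently, each $\tau$-assignment is made a model of $\varphi\land\neg\psi$ with probability $a$, of $\neg\varphi\land\psi$ with probability $b$, and of $\varphi\leftrightarrow\psi$ otherwise. In the first case it is put in $\gamma$ with probability $\rho$, and in the second case it is put in $\gamma'$ with probability $\rho'$. This defines the \textbf{random marked input}. For example, $a=b=1/4$ describes two independent uniformly random classifiers, and $a=b=1/2$ describes a uniformly random classifier and its negation.

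Each assignment $x$ thus receives one of five \textbf{types} $T(x)$. By \eqref{eq:ab}, the pair of truth values $(\alpha(x),\beta(x))$ of any solution lies in the set $Z_{T(x)}$ given below.
\begin{center}
\begin{tabular}{clll}
\toprule
type $i$ & $x$ satisfies & probability $p_i$ & $Z_i$\\
\midrule
1 & $\gamma$ & $a\rho$ & $\{10\}$\\
2 & $\varphi\land\neg\psi\land\neg\gamma$ & $a(1-\rho)$ & $\{10,00\}$\\
3 & $\gamma'$ & $b\rho'$ & $\{01\}$\\
4 & $\neg\varphi\land\psi\land\neg\gamma'$ & $b(1-\rho')$ & $\{01,00\}$\\
5 & $\varphi\leftrightarrow\psi$ & $1-a-b$ & $\{00\}$\\
\bottomrule
\end{tabular}
\end{center}
For a probability distribution $q$ on $\{10,01,00\}$, define
\[
F(q)=\sum_{i:\,p_i>0}p_i\log\frac1{q(Z_i)},
\qquad
R=\min_q F(q),
\qquad
\Delta=d(p_1,p_3)>0 .
\]
The minimum exists because $F$ is a continuous map from a compact set to $[0,\infty]$. If $\rho=\rho'=1$, then $R=H(a,b,1-a-b)$ and $R+\Delta=h(a)+h(b)$.

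\textbf{With high probability} means with probability tending to one as $n\to\infty$. All $o(1)$ terms may depend on the fixed parameters, but they are uniform over the formulas involved.

Once $T$ has been drawn, we regard $T$ and all formulas of $\PL[\tau]$ as random variables, by evaluating them at a uniformly chosen assignment. The quantities $H$ and $I$ always refer to this choice, and $\mu(\xi)$ denotes the fraction of $\tau$-assignments that satisfy $\xi$. The expectation $\E$ refers to the drawing of $T$. With high probability each type $i$ has frequency $(1+o(1))p_i$, and we use this without further mention.

\subsection{Upper Bounds}

The first lemma is a form of local coding \cite{lupanov65}. We include a proof because we need the formulas to have depth three.

\begin{lemma}\label{lem:coding}
Fix a finite set $\zeta$ of symbols, a set $\cC$ of at most $J$ Boolean functions of $\zeta$, and an integer $M\ge1$. Let $f$ be a Boolean function of $\zeta$ and $m$ further symbols. Suppose that $f(\cdot,v)\in\cC\cup\{\bot\}$ for every assignment $v$ to the further symbols, and that $f(\cdot,v)\ne\bot$ for at most $\delta2^m$ of them, where $\delta\le1$. Then, as $m\to\infty$, the function $f$ has a depth-three formula of size at most
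\[
\big((\delta+J/M)\log(eM)+o(1)\big)\frac{2^m}{\log m}.
\]
\end{lemma}
\begin{proof}
Write $v=(u,y,w)$, where the three parts have $k=\lceil3\log\log m\rceil$, $r=\lceil2\log m\rceil$ and $K=m-k-r$ symbols. Let
\[
t=\left\lfloor\frac{\log K-k}{\log(eM)}\right\rfloor=(1+o(1))\frac{\log m}{\log(eM)} .
\]
Identify the values of $u$ with $1,\dots,2^k$. A \emph{piece} is a nonempty set of at most $t$ values that lies in an interval of $tM$ consecutive integers. The number of pieces is at most $2^k\sum_{i\le t}\binom{tM}{i}\le2^k(eM)^t\le K$. We can therefore give each piece $P$ its own symbol $w_P$ from $w$. Let $g(u)\in\{0,1\}^K$ have a one exactly at those symbols $w_P$ for which $u\in P$.

For $c\in\{0,1\}^K$, the \emph{cell} $c$ consists of all $v$ with $w=c\oplus g(u)$. The cells partition $\{0,1\}^m$. Each is defined by a CNF-formula $\kappa_c$ of size $K2^k(k+1)$, with one clause for each value of $u$ and each symbol of $w$. Inside cell $c$, the condition $u\in P$ is equivalent to a literal $\ell_{c,P}\in\{w_P,\neg w_P\}$.

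Fix $\pi\in\cC\setminus\{\bot\}$, a cell $c$ and a value $y_0$ of $y$. Let $U$ be the set of all $u$ such that $f(\cdot,v)=\pi$ for $v=(u,y_0,c\oplus g(u))$. Cut the range of $u$ into intervals of length $tM$, and cut the part of $U$ in each interval into sets of size $t$ and at most one smaller set. This writes $U$ as a union of at most $|U|/t+2^k/(tM)+1$ pieces. Let $D_{\pi,c,y_0}$ be the clause consisting of $r$ literals that express $y\neq y_0$ and the literals $\ell_{c,P}$ for these pieces. With each $\pi$ written in CNF, we have
\[
f\equiv\bigvee_{\pi,c}\Big(\pi\land\kappa_c\land\bigwedge_{y_0}D_{\pi,c,y_0}\Big).
\]
There are at most $J2^{m-k}$ clauses $D_{\pi,c,y_0}$, and their sets $U$ have at most $\delta2^m$ elements in total. The size of the formula is thus at most
\[
(\delta+J/M)\frac{2^m}{t}+J2^{m-k}(r+1)+J2^K\big(K2^k(k+1)+O(1)\big).
\]
The second term is $O(2^m/\log^2m)$ and the third is $O(2^mk/m)$, which proves the claim.
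\end{proof}

\begin{lemma}\label{lem:upper}
With high probability the following hold. \textbf{(1)} The random marked input has a solution $(z,\neg z,\chi)$ in which $\chi$ is a depth-three formula of size at most $(R+o(1))\Lambda$. \textbf{(2)} The classes $\varphi\land\neg\psi$ and $\neg\varphi\land\psi$ have depth-three formulas of size at most $(h(a)+o(1))\Lambda$ and $(h(b)+o(1))\Lambda$.
\end{lemma}
\begin{proof}
For claim 1 it suffices to find $\chi$ with $(\chi_1(x),\chi_0(x))\in Z_{T(x)}$ for all $x$. Fix $q$ with $F(q)=R$, fix $\eta\in(0,1)$, and let $L=2^j$ be a large constant. Let $\zeta$ consist of $z$ and the first $j$ symbols of $\tau$, and put $m=n-j$. A \emph{block} is a set of $L$ assignments to $\tau$ that agree on the last $m$ symbols. A Boolean function of $\zeta$ can be read as a word of $L$ pairs, where each pair lists the values at $z=1$ and $z=0$. The word \emph{fits} a block if, for every $x$ in the block, the corresponding pair lies in $Z_{T(x)}$.

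Draw $J=\lceil2^{L(R+2\eta)}\rceil$ words, choosing all pairs independently according to $q$. One such word fits a given block with probability $\prod_x q(Z_{T(x)})$. By the law of large numbers, this product is at least $2^{-L(R+\eta)}$ with probability tending to one as $L\to\infty$. In that case no word fits with probability at most $\exp(-2^{\eta L})$. So for large $L$ we can fix a set $\cC$ of at most $J$ words such that a random block is \emph{bad}, meaning that no word of $\cC$ fits it, with probability less than $\eta$. The blocks are independent. Hence, with high probability, at most a fraction $\eta$ of them are bad.

Let $f$ be $\bot$ on the bad blocks and a fitting word from $\cC$ on each other block. Let $f'$ be some fitting word on each bad block and $\bot$ on the others. Then $\chi=f\lor f'$ has the required values. Apply Lemma~\ref{lem:coding} to $f$ with $\delta=1$ and $M=LJ$. Apply it to $f'$ with the set of all $4^L$ words, $\delta=\eta$ and $M=16^L$. As $2^m/\log m=(1+o(1))\Lambda/L$, we get
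\[
\frac{\size(\chi)}{\Lambda}\le\Big(1+\frac1L\Big)\frac{\log(eLJ)}{L}+(\eta+4^{-L})\frac{4L+\log e}{L}+o(1).
\]
For large $L$ the right-hand side is at most $R+7\eta+o(1)$. Since $\eta$ was arbitrary, claim 1 follows.

The argument gives size $(F(q)+o(1))\Lambda$ for any nonempty sets $Z_i$ and any $q$ with $F(q)$ finite. For claim 2, use $\{10\}$ for types 1 and 2 and $\{00\}$ for the other types. Take $q(10)=a$ and $q(00)=1-a$, so that $F(q)=h(a)$. Then $\chi_1\equiv\varphi\land\neg\psi$. The other class is symmetric.
\end{proof}

\subsection{Lower Bounds}

An occurrence of a symbol carries about $\log n$ bits, so a formula of size $s\Lambda$ can reveal about $s$ bits per assignment on $T$. We need a sharper statement, which charges twice for information on $\gamma$ that is present in two different formulas.

\begin{lemma}\label{lem:info}
With high probability the following holds for all $\theta,\theta',\chi\in\PL[\tau\cup\{z\}]$. If $U=(\theta_1,\theta_0,\chi_1,\chi_0)$ and $V=(\theta'_1,\theta'_0)$, then
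\begin{equation}\label{eq:two}
\size(\theta,\theta',\chi)/\Lambda\ \ge\ I(\gamma;U)+I(\gamma;V)+I(T;U,V\mid\gamma)-o(1).
\end{equation}
In particular,
\begin{equation}\label{eq:one}
(\size(\theta)+\size(\chi))/\Lambda\ \ge\ I(T;U)-o(1).
\end{equation}
\end{lemma}
\begin{proof}
We start with a standard estimate. Let $W$ and $X$ be fixed functions on the $N$ assignments. Let $Y$ be a random function whose values are independent, where the law of $Y(x)$ depends only on $X(x)$. If all three take a bounded number of values, then
\begin{equation}\label{eq:types}
\E\,2^{N\cdot I(Y;W\mid X)}\le N^{O(1)} .
\end{equation}
Indeed, there are $N^{O(1)}$ possibilities for the joint frequencies of $(Y,W,X)$. Each is realized by at most $2^{N\cdot H(Y\mid W,X)}$ functions $Y$, and each such function is drawn with probability at most $2^{-N\cdot H(Y\mid X)}$ \cite[Chapter 2]{csiszar}. So each possibility contributes at most one to the expectation.

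Give a Boolean function $\xi$ of $\tau\cup\{z\}$ the weight $w(\xi)=(32(n+1))^{-s}$, where $s$ is the size of its smallest formula. For $s\ge1$ this formula can be taken in negation normal form and without constants. There are at most $4^s$ trees, $2^s$ choices of connectives and $(2n+2)^s$ choices of literals. Including the two constant functions, the weights therefore sum to at most $3$.

Let $\Psi$ be the sum of the three mutual informations in \eqref{eq:two}. Summing over Boolean functions, define
\begin{gather*}
A=\sum_{\theta,\chi}w(\theta)w(\chi)\,2^{N\cdot I(\gamma;U)},
\qquad
B=\sum_{\theta'}w(\theta')\,2^{N\cdot I(\gamma;V)},\\
C=\sum_{\theta,\theta',\chi}w(\theta)w(\theta')w(\chi)\,2^{N\Psi}.
\end{gather*}
By \eqref{eq:types} with $Y=\gamma$ and constant $X$, both $\E A$ and $\E B$ are at most $N^{O(1)}$. Now condition on the entire function $\gamma$. This fixes $I(\gamma;U)$ and $I(\gamma;V)$ in every term of $C$. The values $T(x)$ remain independent, with laws that depend only on $\gamma(x)$. Thus \eqref{eq:types} with $Y=T$, $W=(U,V)$ and $X=\gamma$ gives
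\[
\E[C\mid\gamma]\le N^{O(1)}AB .
\]
Three applications of Markov's inequality show that $C\le N^{O(1)}$ with probability at least $1-3/N$. Every term of $C$ then obeys the same bound, so all triples satisfy
\[
N\Psi\le\size(\theta,\theta',\chi)\log(32(n+1))+O(n).
\]
Since $\Psi$ is bounded, this gives \eqref{eq:two}. For \eqref{eq:one}, take $\theta'=\top$ and use the chain rule, noting that $\gamma$ is a function of $T$.
\end{proof}

Inequality \eqref{eq:one} holds for any two formulas, and hence also for a single formula. The next lemma applies \eqref{eq:two} to solutions. This is where we use that the context is joined to the contrasts by a conjunction.

\begin{lemma}\label{lem:key}
With high probability, every solution for the random marked input satisfies
\begin{align}
\size(\theta,\theta',\chi)/\Lambda&\ \ge\ F(q)+d\big(\mu(\gamma),\mu(\theta'_1)\big)-o(1),\label{eq:key1}\\
\size(\theta,\theta',\chi)/\Lambda&\ \ge\ F(q)+d\big(\mu(\gamma'),\mu(\theta_0)\big)-o(1),\label{eq:key2}
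\end{align}
where $q$ is the distribution of $(\alpha,\beta)$.
\end{lemma}
\begin{proof}
The model is symmetric under exchanging the two sides and negating $z$, so it suffices to prove \eqref{eq:key1}. In Lemma~\ref{lem:info}, $U$ determines $\alpha$, $V$ determines $\theta'_1$, and $(U,V)$ determines $(\alpha,\beta)$. Hence
\[
\size(\theta,\theta',\chi)/\Lambda\ \ge\ I(\gamma;\alpha)+I(\gamma;\theta'_1)+I(T;\alpha,\beta\mid\gamma)-o(1).
\]
By \eqref{eq:disjoint} the events $\gamma$ and $\theta'_1$ are disjoint, so the second term equals $d(\mu(\gamma),\mu(\theta'_1))$.

By \eqref{eq:ab}, $\beta$ is false wherever $\alpha$ is true, and $\gamma$ is false wherever $\alpha$ is false. Thus $I(\gamma;\beta\mid\alpha)=0$, and the chain rule gives
\[
I(\gamma;\alpha)+I(T;\alpha,\beta\mid\gamma)=I(\gamma;\alpha,\beta)+I(T;\alpha,\beta\mid\gamma)=I(T;\alpha,\beta).
\]
Given $T=i$, the distribution of $(\alpha,\beta)$ is supported on $Z_i$. Its relative entropy with respect to $q$ is therefore at least $\log(1/q(Z_i))$. Averaging over $i$, we obtain $I(T;\alpha,\beta)\ge(1-o(1))F(q)$. The left-hand side is at most $\log3$, so it is also at least $F(q)-o(1)$.
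\end{proof}

\subsection{The Marker in the Contrast}

We can now answer our question. Recall that flipping $z$ never changes the value of $\varphi$ or $\psi$.

\begin{theorem}\label{thm:main}
Let $\cF$ be a class of formulas that contains all depth-three formulas. With high probability, the random marked input has the following properties.
\begin{enumerate}
\item Every $\cF$-output has size $(R+o(1))\Lambda$.
\item Every solution in which $z$ is missing from $\theta$ or from $\theta'$ has size at least $(R+\Delta-o(1))\Lambda$.
\item In every solution of size at most $(R+\delta)\Lambda$, where $\delta\geq0$, flipping $z$ falsifies $\theta$ on all but a fraction $\delta/(p_1p_3)+o(1)$ of the models of $S$. The same holds for $\theta'$ and $S'$. For $\cF$-outputs, both exceptional fractions are $o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Claim 1 follows from Lemmas~\ref{lem:upper} and \ref{lem:key}, since $F(q)\ge R$.

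For claim 2, suppose by symmetry that $z$ is missing from $\theta'$. Then $\theta'_1=\theta'_0$ is entailed by $\gamma'$, so $\mu(\theta'_1)\ge\mu(\gamma')$. By \eqref{eq:d}, the second term of \eqref{eq:key1} is at least $d(\mu(\gamma),\mu(\gamma'))=\Delta+o(1)$.

For claim 3, combine Lemma~\ref{lem:key} with $d(s,t)\ge st$. This gives
\begin{equation}\label{eq:small}
\mu(\theta'_1)\le\delta/p_1+o(1),\qquad\mu(\theta_0)\le\delta/p_3+o(1).
\end{equation}
The fraction of the models of $S$ that still satisfy $\theta$ after the flip is at most $\mu(\theta_0)/\mu(\gamma)$, and $\mu(\gamma)=p_1+o(1)$. The case of $S'$ is symmetric. For $\cF$-outputs we can take $\delta=o(1)$ by claim 1.
\end{proof}

For a single classifier and large groups, the contrasts contain almost nothing besides the marker. The next theorem applies, for example, when each group is a random half of its class.

\begin{theorem}\label{thm:only}
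Let $\cF$ contain all depth-three formulas. Assume that $a+b=1$, so that $\psi\equiv\neg\varphi$, and that $\rho+\rho'\ge1$. Then $R=h(a)$. With high probability, in every $\cF$-output for the random marked input, $\theta$ and $\theta'$ have size $o(\Lambda)$ and agree with $z$ and $\neg z$, respectively, on all but a fraction $o(1)$ of the assignments.
\end{theorem}
\begin{proof}
Write $s=q(10)$ and $t=q(01)$. As $p_5=0$,
\[
F(q)=-p_1\log s-p_2\log(1-t)-p_3\log t-p_4\log(1-s).
\]
This function is strictly convex where it is finite, because $p_1,p_3>0$. At $(s,t)=(a,b)$ both partial derivatives equal $(1-\rho-\rho')\log e\le0$. Since every $q$ has $s+t\le1=a+b$, the point $(a,b)$ is the unique minimizer, and $R=h(a)$.

Consider an $\cF$-output. By Theorem~\ref{thm:main} and Lemma~\ref{lem:key}, the distribution $q$ of $(\alpha,\beta)$ satisfies $F(q)\le R+o(1)$. By compactness and uniqueness of the minimizer, $\mu(\alpha)=a+o(1)$. As $\alpha\vDash\varphi\land\neg\psi$, the formula $\alpha$ agrees with the event $T\in\{1,2\}$ on all but a fraction $o(1)$ of the assignments. Hence $I(T;\alpha)\ge h(a)-o(1)$, and \eqref{eq:one} gives
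\[
\size(\theta)+\size(\chi)\ge(R-o(1))\Lambda .
\]
This leaves $\size(\theta')=o(\Lambda)$. Applying \eqref{eq:one} to $\theta'$ alone, we get $I(\gamma';\theta'_0)\le I(T;\theta'_0)=o(1)$. The events $\gamma'$ and $\neg\theta'_0$ are disjoint, so \eqref{eq:d} gives $\mu(\neg\theta'_0)=o(1)$. By \eqref{eq:small} we also have $\mu(\theta'_1)=o(1)$. Thus $\theta'$ agrees with $\neg z$ on almost all assignments. The claim for $\theta$ is symmetric.
\end{proof}

\subsection{Global Explanations}

When the groups are the entire classes, the bound in claim 2 of Theorem~\ref{thm:main} is tight. This determines the sizes of all three formulas in a global explanation.

\begin{theorem}\label{thm:global}
Let $\cF$ contain all depth-three formulas, and let $\varphi,\psi$ be random with fixed parameters $a,b>0$. With high probability, every $\cF$-output of the global problem satisfies
\[
\size(\theta)=(h(a)+o(1))\Lambda,\qquad
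\size(\theta')=(h(b)+o(1))\Lambda,\qquad
\size(\chi)=o(\Lambda).
\]
Moreover, $\theta$, $\theta'$ and $\chi$ agree with $\varphi\land\neg\psi$, $\neg\varphi\land\psi$ and $\top$, respectively, on all but a fraction $o(1)$ of the assignments.
\end{theorem}
\begin{proof}
Take $\rho=\rho'=1$, so that $\gamma\equiv\varphi\land\neg\psi$ and $\gamma'\equiv\neg\varphi\land\psi$. By claim 2 of Lemma~\ref{lem:upper}, there is a solution with context $\top$ and size at most $(h(a)+h(b)+o(1))\Lambda$. On the other hand, every solution of the global problem is a solution for the marked input, with $\theta'_1=\theta'$ and $\gamma'\vDash\theta'$. By \eqref{eq:key1} and \eqref{eq:d},
\[
\size(\theta,\theta',\chi)/\Lambda\ \ge\ R+\Delta+a\cdot\mu(\theta'\land\neg\gamma')-o(1).
\]
Since $R+\Delta=h(a)+h(b)$, every $\cF$-output has $\mu(\theta'\land\neg\gamma')=o(1)$. Hence $I(T;\theta')\ge h(b)-o(1)$, and \eqref{eq:one} gives $\size(\theta')\ge(h(b)-o(1))\Lambda$. Symmetrically, $\mu(\theta\land\neg\gamma)=o(1)$ and $\size(\theta)\ge(h(a)-o(1))\Lambda$. Comparing with the upper bound yields the three sizes.

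Finally, \eqref{eq:one} applied to $\chi$ gives $I(\gamma;\chi)=o(1)$. The events $\gamma$ and $\neg\chi$ are disjoint, so $\mu(\neg\chi)=o(1)$ by \eqref{eq:d}.
\end{proof}

\begin{example}
Let $\xi,\xi',\kappa$ be independent uniformly random Boolean functions, and let $\rho=\rho'=1$. The table gives the optimal sizes, asymptotically, in units of $\Lambda$.
\begin{center}
\begin{tabular}{llccc}
\toprule
$\varphi$ & $\psi$ & $a=b$ & global problem & marked input\\
\midrule
$\xi$ & $\neg\xi$ & $1/2$ & $2$ & $1$\\
$\xi$ & $\xi'$ & $1/4$ & $1.622\ldots$ & $1.5$\\
$\kappa\land\xi$ & $\kappa\land\xi'$ & $1/8$ & $1.087\ldots$ & $1.061\ldots$\\
\bottomrule
\end{tabular}
\end{center}
In the last row the classifiers are built with a common conjunct $\kappa$, which excludes about half of all assignments. It is a likeness of $\varphi$ and $\psi$ in the sense of \cite[Definition 4.1]{source}. By Theorem~\ref{thm:global} the global explanation does not recover it, since its context excludes almost nothing. \eofex
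\end{example}

\subsection{Two Attempted Repairs}

One could try to avoid the problem by forbidding symbols on which neither classifier depends. One could also hope that it arises only when the marker separates the groups perfectly. The next result shows that it survives all small changes to the input. These include changes that make $z$ relevant and changes that give each group members with both values of $z$.

\begin{corollary}\label{cor:robust}
For every $\varepsilon>0$ there is $\eta>0$ such that the following holds with high probability. Take any input over $\tau\cup\{z\}$ that has a solution and whose four components agree with those of the random marked input outside a set of at most $\eta N$ assignments. In every output for this input, flipping $z$ falsifies each contrast on all but a fraction $\varepsilon$ of the models of its group.
\end{corollary}
\begin{proof}
Let $E$ be the exceptional set. Apply Lemma~\ref{lem:coding} with $\zeta=\emptyset$, $\cC=\{\top\}$ and $M=\lceil1/\eta\rceil$. For small $\eta$ and large $n$, it shows that every subset of $E$ has a formula of size $O(\eta\log(1/\eta))\Lambda$. We can change a formula $\xi$ arbitrarily on $E$ by passing to $(\xi\land\neg E)\lor E'$ for a suitable $E'\subseteq E$.

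Condition \eqref{eq:solution} is a separate condition on each assignment. So a solution for either input becomes a solution for the other if, on $E$, we copy the values of some solution for the other. This increases the size by at most $\delta\Lambda$, where $\delta=O(\eta\log(1/\eta))$. An output for the changed input therefore has size at most $(R+\delta+o(1))\Lambda$. Outside $E$ it agrees with a solution for the marked input of size at most $(R+2\delta+o(1))\Lambda$. Apply claim 3 of Theorem~\ref{thm:main} to that solution. Both groups have constant density, so the changes on $E$ affect the exceptional fractions by $O(\eta)$. It remains to choose $\eta$ small enough.
\end{proof}

A second option is to change the objective. For $\omega>0$, call a solution \textbf{$\omega$-minimal} if it minimizes
\[
\size(\theta)+\size(\theta')+\omega\cdot\size(\chi).
\]
The original objective has $\omega=1$, and $\omega=2$ is mentioned as an alternative in \cite[Remark 4.3]{source}. No value of $\omega$ both rewards sharing and excludes the marker.

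\begin{theorem}\label{thm:weights}
Fix $\omega>0$.
\begin{enumerate}
\item Let $\omega\ge2$. Then no $\omega$-minimal solution for a marked input mentions $z$. However, every input with a solution has an $\omega$-minimal solution with $\chi=\top$.
\item Let $\omega<2$, and assume $a+b=1$ and $\rho=\rho'=1$. With high probability, in every $\omega$-minimal solution for the random marked input, $\theta$ and $\theta'$ agree with $z$ and $\neg z$, respectively, on all but a fraction $o(1)$ of the assignments.
\end{enumerate}
\end{theorem}
\begin{proof}
For claim 1, passing to $(\theta\land\chi,\theta'\land\chi,\top)$ does not increase the objective. If the input is marked and the solution mentions $z$, then passing to $(\alpha,\beta,\top)$ strictly decreases it.

For claim 2, we have $R=h(a)$, and \eqref{eq:ab} forces $\alpha\equiv\varphi$ and $\beta\equiv\neg\varphi$. By \eqref{eq:one}, both $\size(\theta)+\size(\chi)$ and $\size(\theta')+\size(\chi)$ are at least $(R-o(1))\Lambda$. Adding these bounds with weight $\omega/2$, we see that the objective is at least
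\[
(\omega R-o(1))\Lambda+(1-\omega/2)\big(\size(\theta)+\size(\theta')\big).
\]
By Lemma~\ref{lem:upper} its minimum is at most $(\omega R+o(1))\Lambda$. So both contrasts of an $\omega$-minimal solution have size $o(\Lambda)$, and \eqref{eq:one} gives $I(T;\theta_1,\theta_0)=o(1)$. The event $\neg\theta_1$ is disjoint from $\gamma$, and $\theta_0$ is disjoint from $\gamma'$. By \eqref{eq:d}, both $\mu(\neg\theta_1)$ and $\mu(\theta_0)$ are $o(1)$. The claim for $\theta'$ is symmetric.
\end{proof}

\section{Conclusion}

We asked whether a minimal contrastive explanation can blame a feature that both classifiers ignore. For marked inputs this never happens with CNF outputs or with single instances. For random classifiers and random groups of constant density, it happens with high probability as soon as disjunctions of CNF-formulas are allowed. The restriction to CNF, adopted in \cite{source} as a simplification, thus provides a guarantee that the general definition lacks. The same lower bound gave the asymptotic size of global explanations of random classifiers and showed that their context is negligible.

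Two questions remain open. When the groups are proper samples of their classes, we have bounded the size of solutions without the marker from below, but we have not determined it. Moreover, our random classifiers have exponential formula size, and it would be interesting to know how often the effect occurs for small classifiers learned from data.

\end{document}
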